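\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{Path Controllability of Fractional Hemivariational Inequalities in Banach Spaces and the Denominator of the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a Caputo fractional evolution hemivariational inequality can be made to follow, approximately, any prescribed continuous path on a time interval. The answer depends on the arithmetic of the order $\alpha\in(0,1)$. Let the linear part generate a compact semigroup on a separable reflexive Banach space. For irrational $\alpha$, approximate controllability of the linear part at the final time is enough. The control can be switched off before the interval begins, and during the interval the Clarke subdifferential may have arbitrary growth. For $\alpha=m/n$ in lowest terms, the necessary and sufficient condition is the Kalman condition truncated after $n$ steps. When it fails, a quadratic potential switched on at a positive time can destroy even approximate controllability at the final time. For the linear system we also determine the states that can be held and, for self-adjoint generators, the sharp spectral condition that can replace compactness. A subdiffusion equation illustrates the results.
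\end{abstract}

\section{Introduction}

Hemivariational inequalities describe systems whose constitutive laws come from nonsmooth, nonconvex potentials \cite{MOS}. When the medium has memory, the time derivative is often replaced by a Caputo derivative. This changes what a controllability theorem delivers. The value of the solution at one instant no longer determines its future, so reaching a target says little about staying near it. Indeed, L\"u and Zuazua \cite{LZ} showed that such systems cannot be brought exactly to rest; see also the survey \cite{CCEM}.

In this paper we determine when the state of the inequality
\begin{equation}\label{HV}
\begin{cases}
\langle v^*,-{}^CD_t^\alpha q(t)+Aq(t)+Bu(t)\rangle+F^0(t,q(t);H^*v^*)\ge0,\quad v^*\in X^*,\ t\in I=[0,a],\\
q(0)=x_0,
\end{cases}
\end{equation}
can be kept uniformly close to an arbitrary continuous path on an interval $[b,a]$, where $0<b<a$. We call this \emph{path controllability}. Here $0<\alpha<1$, $X$ is a real separable reflexive Banach space, and $A$ generates a strongly continuous semigroup $\{T(t)\}_{t\ge0}$ on $X$. The control takes values in a separable Hilbert space $U$. The operators $B:U\to X$ and $H:X^*\to X$ are linear and bounded, and $F^0$ is the Clarke directional derivative of a locally Lipschitz function $F(t,\cdot)$.

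Approximate controllability at the final time was proved for hemivariational inequalities in Hilbert spaces in \cite{LLM}, and for fractional ones in \cite{LLL}. Kumbhakar, Deeksha and Pandey \cite{KDP} proved it for \eqref{HV} when $X$ is super-reflexive, $\frac12<\alpha<1$, the semigroup is compact, the linear part is approximately controllable, and $\partial F$ is bounded uniformly in the state throughout $I$. They also explain why their proof does not allow linear growth. Their method has since been applied to neutral integro-differential problems \cite{JAM}. All these results concern a single instant.

The introduction of \cite{KDP} recalls the theorem of Baeumer, Meerschaert and Nane \cite{BMN} that the heat equation of order $\frac12$ is equivalent to a local equation containing $\partial_t-\Delta^2$. For control theory this is a constraint: away from the actuator, every trajectory obeys a differential equation that is local in time. There is such a constraint at every rational order. We show that, for compact semigroups and approximately controllable linear parts, nothing else prevents path controllability.

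The closest earlier work concerns inverse problems. Janno and Kian \cite{JK} found that irrational orders improve the identification of separated sources. Janno \cite{Janno} proved that, at irrational order, a general source in the subdiffusion equation on a bounded domain is determined by later boundary measurements. For the Dirichlet Laplacian, the irrational case of our linear Theorem \ref{linear} is essentially the dual of his theorem, with an interior actuator in place of the boundary sensor. Our continuation through the branches of $z^{1/\alpha}$ is taken from these papers. Arbitrary functions are also known to be local limits of solutions of Caputo equations \cite{Bucur,CDV}. There the past of the solution is free, whereas here it must be produced through $B$. For integer order systems, the tracking of outputs goes back to \cite{BM}.

We go beyond these works in the following directions.
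\begin{itemize}
\item[(i)] We give a necessary and sufficient condition for path controllability of \eqref{HV} at every order (Theorem \ref{main}). At irrational order the hypotheses of \cite{KDP} suffice. At order $m/n$ the condition is a Kalman condition with $n$ terms. Neither super-reflexivity nor $\alpha>\frac12$ is needed.
\item[(ii)] The arithmetic also governs the usual notion of controllability. The theorem of \cite{KDP} remains true with the uniform bound on $\partial F$ imposed only near $t=0$ if and only if $\alpha$ is irrational (Corollary \ref{cor}).
\item[(iii)] At rational order we find all states near which the linear system can be held and, for self-adjoint $A$, all paths it can follow (Theorem \ref{closure}).
\item[(iv)] Without compactness, irrationality is not enough. For self-adjoint $A$, the linear result holds for all $B$ exactly when the absolutely continuous spectrum does not essentially cover the negative half-line (Theorem \ref{sharp}).
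\end{itemize}
The remaining sections are as follows.
\begin{itemize}
\item[(1)] Section 2 collects the tools and hypotheses.
\item[(2)] Section 3 contains the controllability theorems.
\item[(3)] Section 4 applies them to subdiffusion with a localized control.
\item[(4)] Section 5 is an appendix with the proofs specific to self-adjoint generators.
\end{itemize}

\section{Preliminaries}

We fix $0<b<a$ and $r\in(1/\alpha,\infty)$, and take controls in $L^r(I,U)$. If $\alpha$ is rational we write
\[
\alpha=m/n\quad\text{in lowest terms},
\]
and if $\alpha$ is irrational we put $n=\infty$. For $z$ in the resolvent set $\rho(A)$, let $R(z)=(z-A)^{-1}$. Spaces are complexified when necessary, and the pairing $\langle x^*,x\rangle$ is bilinear.

\subsection{Facts from fractional calculus}

For $\beta>0$ let $I^\beta w(t)=\Gamma(\beta)^{-1}\int_0^t(t-\sigma)^{\beta-1}w(\sigma)\,d\sigma$. The Caputo derivative of a smooth function is ${}^CD_t^\alpha q=I^{1-\alpha}q'$. Let $\xi_\alpha$ be the Wright probability density on $(0,\infty)$, whose moments are $k!/\Gamma(1+k\alpha)$. As in \cite{ZJ,KDP}, put
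\[
S_\alpha(t)=\int_0^\infty\xi_\alpha(\tau)T(t^\alpha\tau)\,d\tau,\qquad
T_\alpha(t)=\alpha\int_0^\infty\tau\xi_\alpha(\tau)T(t^\alpha\tau)\,d\tau .
\]
We abbreviate
\[
K(t)=t^{\alpha-1}T_\alpha(t),\qquad (\Xi g)(t)=\int_0^tK(t-\sigma)g(\sigma)\,d\sigma .
\]

\begin{lemma}\label{kernel}
\begin{itemize}
\item[(i)] We have $\norm{K(t)}\le Ct^{\alpha-1}e^{\omega t}$ for some $C,\omega$, and the Laplace transform of $K$ is $R(s^\alpha)$ for large $s$.
\item[(ii)] $K$ extends holomorphically, with values in $\mathcal L(X)$, to a sector containing $(0,\infty)$.
\item[(iii)] $\Xi:L^r(I,X)\to C(I,X)$ is bounded. It is compact if $T(t)$ is compact for $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\norm{T(t)}\le Me^{\omega_0t}$, the moments of $\xi_\alpha$ give $\norm{T_\alpha(t)}\le ME_{\alpha,\alpha}(\omega_0t^\alpha)$, where $E_{\alpha,\alpha}$ is the Mittag-Leffler function. This proves the bound in (i). The Laplace transform is computed in \cite{ZJ}.

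Choose a small $\delta>0$ with $\alpha(\frac\pi2+\delta)<\frac\pi2$. For large $\omega$, the function $R(s^\alpha)$ is holomorphic and $O(|s|^{-\alpha})$ on $|\arg(s-\omega)|<\frac\pi2+\delta$. The analytic representation theorem \cite[Theorem 2.6.1]{ABHN}, applied to $s^{-1}R(s^\alpha)$, shows that $\int_0^tK$ is holomorphic in a sector. This gives (ii).

Boundedness in (iii) holds because $K\in L^{r'}(I,\mathcal L(X))$, where $r'=r/(r-1)$. If the semigroup is compact, so is each $K(t)$ \cite{ZJ}. Then $K$ is an $L^{r'}$ limit of step functions with compact values, and convolution with such a step function is compact by the Arzel\`a--Ascoli theorem.
\end{proof}

\subsection{Nonsmooth analysis and multivalued maps}

For a locally Lipschitz function $F:X\to\R$, set
\[
F^0(x;v)=\limsup_{y\to x,\ \tau\downarrow0}\frac{F(y+\tau v)-F(y)}{\tau},\qquad
\partial F(x)=\{f\in X^*:\langle f,v\rangle\le F^0(x;v)\ \forall v\in X\}.
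\]
The set $\partial F(x)$ is nonempty, convex and weakly compact, with support function $F^0(x;\cdot)$. The function $F^0(\cdot;v)$ is upper semicontinuous \cite[Section 2.1]{Clarke}. We write $\norm{\partial F(x)}$ for the largest norm of an element of $\partial F(x)$.

\begin{theorem}[\cite{Gl}]\label{fixed}
Let $Q$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every multimap $Q\multimap Q$ with closed graph and nonempty convex values has a fixed point.
\end{theorem}

\subsection{Hypotheses}

The linear part of \eqref{HV} is
\begin{equation}\label{L}
{}^CD_t^\alpha q=Aq+Bu,\qquad q(0)=x_0 .
\end{equation}
For finite $n$ put
\[
N_n=\{x^*\in D(A^{*n}):\ B^*x^*=B^*A^*x^*=\dots=B^*A^{*(n-1)}x^*=0\}.
\]
Each statement below specifies which of the following hypotheses it uses.
\begin{itemize}
\item[(T)] $T(t)$ is compact for $t>0$.
\item[(S)] $X$ is a Hilbert space, $A$ is self-adjoint, and its spectral measure $E$ satisfies $E(Z)=0$ for some Borel set $Z\subset(-\infty,0)$ of positive Lebesgue measure.
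\item[(U)] The set $\{(\Xi Bu)(a):u\in L^r(I,U)\}$ is dense in $X$.
\item[(U$_n$)] $N_n=\{0\}$ if $n$ is finite, and (U) holds if $n=\infty$.
\item[(F1)] $F(\cdot,x)$ is measurable for each $x\in X$.
\item[(F2)] $F(t,\cdot)$ is locally Lipschitz for a.e.\ $t\in I$.
\item[(F3)] For some $\eta\in L^r(I)$, we have $\norm{\partial F(t,x)}\le\eta(t)$ for a.e.\ $t\in I$ and all $x\in X$.
\item[(F3$_b$)] The bound in (F3) holds for a.e.\ $t\in[0,b]$. For each $k>0$ there is $\eta_k\in L^r(I)$ with $\norm{\partial F(t,x)}\le\eta_k(t)$ for a.e.\ $t\in[b,a]$ and all $\norm x\le k$.
\end{itemize}
The hypotheses of \cite{KDP} are (T), (U) and (F1)--(F3). The weaker condition (F3$_b$) places no restriction on the rate of growth after time $b$. In finite dimensions, (U$_n$) with $n<\infty$ reads
\[
\operatorname{rank}[B,AB,\dots,A^{n-1}B]=\dim X .
\]

For $q\in C(I,X)$ let $S_{\partial F}(q)=\{f\in L^r(I,X^*):f(t)\in\partial F(t,q(t))\text{ a.e.}\}$.

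\begin{lemma}\label{selection}
Assume (F1), (F2) and (F3$_b$). Then $S_{\partial F}(q)$ is nonempty and convex. If $q_k\to q$ in $C(I,X)$, $f_k\in S_{\partial F}(q_k)$ and $f_k\rightharpoonup f$ in $L^r(I,X^*)$, then $f\in S_{\partial F}(q)$.
\end{lemma}

\begin{proof}
The multimap $\partial F$ is jointly measurable \cite[Proposition 3.44]{MOS}. Hence $\partial F(\cdot,q(\cdot))$ has a measurable selection, which lies in $L^r$ by (F3$_b$). Convexity is clear. For $v\in X$ and measurable $I'\subset I$, Fatou's lemma and upper semicontinuity give
\[
\int_{I'}\langle f,v\rangle\,dt\le\limsup_k\int_{I'}F^0(t,q_k(t);v)\,dt\le\int_{I'}F^0(t,q(t);v)\,dt .
\]
Letting $v$ range over a countable dense set proves the last assertion.
\end{proof}

\section{Main Result}

The function $v^*\mapsto F^0(t,x;H^*v^*)$ is the support function of the weakly compact convex set $H\partial F(t,x)$. Therefore \eqref{HV} is equivalent to the inclusion
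\[
{}^CD_t^\alpha q(t)\in Aq(t)+Bu(t)+H\partial F(t,q(t)),\qquad q(0)=x_0 .
\]
As in \cite{KDP}, we work with its mild solutions.

\begin{definition}
A function $q\in C(I,X)$ is a \emph{mild solution} of \eqref{HV} if
\[
q=S_\alpha(\cdot)x_0+\Xi(Bu+Hf)\quad\text{for some }f\in S_{\partial F}(q).
\]
Problem \eqref{HV} is \emph{path controllable} on $[b,a]$ if, for all $x_0\in X$, $\zeta\in C([b,a],X)$ and $\epsilon>0$, there are a control and a corresponding mild solution with
\[
\max_{b\le t\le a}\norm{q(t)-\zeta(t)}<\epsilon .
\]
It is \emph{approximately controllable} if the same holds with the inequality required only at $t=a$.
\end{definition}

\subsection{Novelty and idea of the proof}

A control $e^{st}v$ acting since $t=-\infty$ would produce the path $e^{st}R(s^\alpha)Bv$. Because the memory kernel is analytic, true controls approximate this path on $[b,a]$. The attainable paths form a closed subspace, so we may continue analytically around $s=0$. One turn leaves $e^{st}$ unchanged and multiplies $s^\alpha$ by $e^{2\pi i\alpha}$. Thus one time profile $e^{st}$ comes with $n$ different resolvents, and the actuator behaves like $n$ actuators. The continuation has to get past the spectrum of $A$. This is the role of (T) or (S).

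For the nonlinear problem we follow \cite{KDP} and seek a fixed point among the selections of $\partial F$. In place of the duality mapping we use finitely many controls and a partition of unity, in the spirit of \cite{NS}. Every candidate trajectory then stays near the target throughout $[b,a]$, so the growth of $\partial F$ there plays no role. For the converse, we use the local identity available at rational order to build a potential that confines the final state to a hyperplane.

\subsection{Controllability of the linear system}

Let $\cC=C([b,a],X)$ and $Wu=(\Xi Bu)|_{[b,a]}$. For an open interval $J\subset(0,a)$ that meets $(0,b)$, let $\cP_J$ be the closure of $W(C_c^\infty(J,U))$ in $\cC$. The space $\cP=\cP_{(0,a)}$ is the closure of the whole range of $W$. Thus \eqref{L} is path controllable if and only if $\cP=\cC$.

\begin{lemma}\label{criterion}
Hypothesis (U) holds if and only if $B^*R(z)^*x^*=0$ for all large real $z$ implies $x^*=0$. In that case $D(A^*)\cap\ker B^*$ contains no nonzero finite-dimensional $A^*$-invariant subspace.
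\end{lemma}

\begin{proof}
A functional $x^*$ annihilates all $(\Xi Bu)(a)$ exactly when $B^*K(t)^*x^*=0$ on $(0,a)$. By analyticity this is equivalent to vanishing on $(0,\infty)$, and hence to the vanishing of the Laplace transform. The second assertion follows because a finite-dimensional $A^*$-invariant subspace is invariant under $R(z)^*$.
\end{proof}

The next lemma is an abstract form of the identity in \cite{BMN}.

\begin{lemma}\label{BMNlemma}
Let $\alpha=m/n$, $x^*\in N_n$ and $x_k^*=A^{*k}x^*$. If $q=\Xi(Bu+g)$ with $g\in L^r(I,X)$, then
\begin{equation}\label{identity}
\langle x^*,q\rangle=I^m\langle x_n^*,q\rangle+\sum_{k=0}^{n-1}I^{(k+1)\alpha}\langle x_k^*,g\rangle\quad\text{on }I.
\end{equation}
Consequently every $\zeta\in\cP$ satisfies, in the sense of distributions on $(b,a)$,
\begin{equation}\label{local}
\frac{d^m}{dt^m}\langle x^*,\zeta\rangle=\langle A^{*n}x^*,\zeta\rangle\quad\text{for all }x^*\in N_n .
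\end{equation}
\end{lemma}

\begin{proof}
We have $R(z)^*x^*=z^{-n}R(z)^*x_n^*+\sum_{k<n}z^{-k-1}x_k^*$. Extend $u$ and $g$ by zero, put $z=s^\alpha$, and pair this formula with the Laplace transform of $Bu+g$. Since $z^n=s^m$ and $B^*x_k^*=0$ for $k<n$, the result is the Laplace transform of \eqref{identity}. For $g=0$ we obtain \eqref{local} for $\zeta=Wu$, and \eqref{local} is preserved under uniform limits.
\end{proof}

For $\mu\in\cC^*$ define an entire function $\hat\mu:\C\to X^*$ by $\langle\hat\mu(s),x\rangle=\mu(e^{s\cdot}x)$. Since $X$-valued polynomials are dense in $\cC$, the function $\hat\mu$ determines $\mu$. For fixed $v\in U$ set
\begin{equation}\label{Phi}
\Phi(z,s)=\langle\hat\mu(s),R(z)Bv\rangle-\mu\bigl(W(e^{s\cdot}v)\bigr).
\end{equation}
This function is holomorphic on $\rho(A)\times\C$.

\begin{lemma}\label{monodromy}
Assume (T) or (S). If $\mu$ annihilates $\cP_J$, then
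\begin{equation}\label{M}
\Phi(e^w,e^{w/\alpha})=0\quad\text{for all }w\in\C\text{ with }e^w\in\rho(A).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{kernel}(ii), the function $\kappa(\sigma)=\mu(K(\cdot-\sigma)Bv)$ is analytic on $(-\infty,b)$. For $\chi\in C_c^\infty(J\cap(0,b))$ we have $\int\chi\kappa=\mu(W(\chi v))=0$. Hence $\kappa\equiv0$. For large real $s$ and $t\in[b,a]$, Lemma \ref{kernel}(i) gives
\[
e^{st}R(s^\alpha)Bv=\int_{-\infty}^0e^{s\sigma}K(t-\sigma)Bv\,d\sigma+W(e^{s\cdot}v)(t),
\]
and the integral converges in $\cC$. Applying $\mu$ proves \eqref{M} for large real $w$.

Under (T) the resolvent is compact. So $\{w:e^w\in\rho(A)\}$ is the complement of a closed countable set and is connected. The identity theorem gives \eqref{M}. The continuation under (S) is carried out in Section \ref{appS}.
\end{proof}

\begin{theorem}\label{linear}
Assume (T) or (S). Then \eqref{L} is path controllable on $[b,a]$ if and only if (U$_n$) holds. If $\alpha$ is irrational and (U) holds, then $\cP_J=\cC$ for every nonempty open interval $J\subset(0,b)$.
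\end{theorem}

\begin{proof}
Suppose $\cP=\cC$. Evaluation at $a$ gives (U). If $n<\infty$ and $x^*\in N_n$, then \eqref{local} shows that $\langle x^*,\zeta\rangle$ is differentiable for every $\zeta\in\cC$. Thus $x^*=0$.

Conversely, let $\alpha$ be irrational, assume (U), and let $\mu$ annihilate $\cP_J$. Fix a large real $z$. By \eqref{M}, the entire function $\Phi(z,\cdot)$ vanishes at the points $z^{1/\alpha}e^{2\pi ik/\alpha}$, $k\in\mathbb Z$. These are infinitely many points of one circle, so $\Phi(z,\cdot)\equiv0$. Letting $z\to+\infty$ shows that the second term in \eqref{Phi} is zero. Since $v$ is arbitrary, $B^*R(z)^*\hat\mu(s)=0$ for all $s$ and all large $z$. Lemma \ref{criterion} gives $\mu=0$, and the Hahn--Banach theorem gives $\cP_J=\cC$.

Now let $\alpha=m/n$ and let $\mu$ annihilate $\cP$. The second term in \eqref{Phi} is then zero. Let $\mathcal O$ be the set of $s\ne0$ for which all $n$ roots of $z^n=s^m$ lie in $\rho(A)$. It is open and dense. For $s\in\mathcal O$ put
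\[
\Psi(s)=(s^m-A^{*n})^{-1}\hat\mu(s).
\]
As $m$ and $n$ are coprime, the roots are $z_j=e^{w_j}$ with $w_j=\alpha(\log s+2\pi ij)$, $0\le j<n$. Moreover $e^{w_j/\alpha}=s$. Hence \eqref{M} gives
\[
0=B^*R(z_j)^*\hat\mu(s)=\sum_{k=0}^{n-1}z_j^{\,n-1-k}B^*A^{*k}\Psi(s),\qquad 0\le j<n .
\]
The Vandermonde matrix of this system is invertible. Therefore
\begin{equation}\label{PsiN}
\Psi(s)\in N_n,\qquad s\in\mathcal O .
\end{equation}
If $N_n=\{0\}$, it follows that $\mu=0$.
\end{proof}

When (U) holds but (U$_n$) fails, the paths that \eqref{L} can follow approximately form the proper affine subspace $S_\alpha(\cdot)x_0+\cP$. We now describe $\cP$.

\begin{theorem}\label{closure}
Let $\alpha=m/n$ and assume (T) and (U).
\begin{itemize}
\item[(i)] The constant path $x\in X$ belongs to $\cP$ if and only if $\langle A^{*n}x^*,x\rangle=0$ for all $x^*\in N_n$.
\item[(ii)] If $X$ is a Hilbert space and $A$ is self-adjoint, then $\cP$ consists exactly of the paths $\zeta\in\cC$ that satisfy \eqref{local}.
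\end{itemize}
\end{theorem}

\begin{proof}
Both conditions are necessary by Lemma \ref{BMNlemma}. Let $\mu$ annihilate $\cP$. Since $A^{*n}$ has compact resolvent, $\Psi$ is meromorphic on $\C$ with values in $D(A^{*n})$, equipped with the graph norm. By \eqref{PsiN} its values lie in the closed subspace $N_n$.

At a pole $s_0$, the leading Laurent coefficient would be a nonzero $x^*\in N_n$ with $A^{*n}x^*=s_0^mx^*$. The span of $x^*,\dots,A^{*(n-1)}x^*$ would then contradict Lemma \ref{criterion}. So $\Psi$ is entire. If $x$ satisfies the condition in (i), then
\[
\mu(x)=\langle\hat\mu(0),x\rangle=-\langle A^{*n}\Psi(0),x\rangle=0 .
\]
This proves (i). The proof of (ii) is completed in Section \ref{appC}.
\end{proof}

Hypothesis (S) is the weakest possible one for self-adjoint generators.

\begin{theorem}\label{sharp}
Let $A$ be a self-adjoint generator on a separable Hilbert space, and let $\alpha$ be irrational. The following are equivalent.
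\begin{itemize}
\item[(i)] For every control space $U$ and every $B$ satisfying (U), system \eqref{L} is path controllable on $[b,a]$.
\item[(ii)] Hypothesis (S) holds.
\end{itemize}
\end{theorem}

Theorem \ref{linear} gives (ii)$\Rightarrow$(i). The converse is proved in Section \ref{appN}.

\subsection{Main result: path controllability}

\begin{theorem}\label{main}
Let $0<\alpha<1$ have denominator $n\in\{2,3,\dots,\infty\}$, and assume (T). The following are equivalent.
\begin{itemize}
\item[(a)] Hypothesis (U$_n$) holds.
\item[(b)] Problem \eqref{HV} is path controllable on $[b,a]$ for every $H$ and every $F$ satisfying (F1), (F2), (F3$_b$).
\item[(c)] Problem \eqref{HV} is path controllable on $[b,a]$ for some $H$ and some $F$ satisfying (F1)--(F3).
\item[(d)] For some $H$ with dense range, problem \eqref{HV} is approximately controllable for every $F$ satisfying (F1), (F2), (F3$_b$).
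\end{itemize}
The controls in (b) can be taken smooth. If $\alpha$ is irrational, they can be supported in any prescribed nonempty open interval $J\subset(0,b)$.

If (a) fails and $H$ has dense range, then approximate controllability fails for some $F$ such that $F(t,\cdot)$ is a quadratic form, $F(t,\cdot)=0$ for $t<b$, and $\norm{\partial F(t,x)}\le C\norm x$.
\end{theorem}

\begin{proof}
Steps I and II prove (a)$\Rightarrow$(b). Step III treats the easy implications. Steps IV and V prove the last assertion, and with it (d)$\Rightarrow$(a).

\medskip\noindent\textbf{(STEP-I)} Assume (a). Take $J=(0,a)$ if $\alpha$ is rational, and the prescribed interval otherwise. By Theorem \ref{linear}, $\cP_J=\cC$. Fix $x_0\in X$, $\zeta\in\cC$ and $0<\epsilon<1$, and put $k=\norm\zeta_\cC+1$. Let $\bar\eta=\eta$ on $[0,b]$ and $\bar\eta=\eta_k$ on $(b,a]$. The set
\[
Q=\{g\in L^r(I,X^*):\norm{g(t)}\le\bar\eta(t)\text{ a.e.}\}
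\]
is convex. We give it the weak topology, in which it is compact and metrizable.

By Lemma \ref{kernel}(iii), the map $g\mapsto\Xi Hg$ is continuous from $Q$ to $C(I,X)$. Hence
\[
D(g)=\zeta-\bigl(S_\alpha(\cdot)x_0+\Xi Hg\bigr)\big|_{[b,a]}
\]
defines a continuous map $D:Q\to\cC$ with compact range. Choose $u_1,\dots,u_N\in C_c^\infty(J,U)$ so that the open $\epsilon$-balls about $Wu_1,\dots,Wu_N$ cover $D(Q)$. Set
\[
d_i(g)=\max\{0,\epsilon-\norm{D(g)-Wu_i}_\cC\},\qquad u_g=\frac{\sum_id_i(g)u_i}{\sum_id_i(g)},
\]
and
\[
\Upsilon(g)=S_\alpha(\cdot)x_0+\Xi(Bu_g+Hg).
\]
The map $\Upsilon:Q\to C(I,X)$ is continuous. By convexity of the norm,
\begin{equation}\label{tube}
\max_{b\le t\le a}\norm{\Upsilon(g)(t)-\zeta(t)}=\norm{Wu_g-D(g)}_\cC<\epsilon\quad\text{for every }g\in Q .
\end{equation}

\medskip\noindent\textbf{(STEP-II)} By \eqref{tube}, $\norm{\Upsilon(g)(t)}\le k$ on $[b,a]$. Thus (F3$_b$) gives $S_{\partial F}(\Upsilon(g))\subset Q$. By Lemma \ref{selection}, the multimap $g\mapsto S_{\partial F}(\Upsilon(g))$ has nonempty convex values and a closed graph. Theorem \ref{fixed} provides $g\in S_{\partial F}(\Upsilon(g))$. Then $\Upsilon(g)$ is a mild solution for the control $u_g\in C_c^\infty(J,U)$, and \eqref{tube} proves (b).

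\medskip\noindent\textbf{(STEP-III)} Taking $F=0$ gives (b)$\Rightarrow$(c). Also (b)$\Rightarrow$(d), since operators with dense range exist. An example is $Hx^*=\sum_k2^{-k}\langle x^*,e_k\rangle e_k$, where $(e_k)$ is dense in the unit ball of $X$.

Assume (c) and take $x_0=0$. By (F3), the terms $\Xi Hf$ in all mild solutions are bounded by one constant $C$. Hence every element of $\cC$ lies within distance $C$ of the closed subspace $\cP$. Scaling gives $\cP=\cC$, and Theorem \ref{linear} gives (a).

\medskip\noindent\textbf{(STEP-IV)} Suppose that (a) fails and that $H$ has dense range. If (U) fails, take $F=0$. Otherwise $\alpha=m/n$, and there is a real $x^*\in N_n\setminus\{0\}$. Put $x_k^*=A^{*k}x^*$. In this step we derive a formula for $\langle x^*,q(a)\rangle$.

Define on $I$
\[
h(t)=\frac{(a-t)^{m-1}(t-b)_+^m}{(m-1)!\,(a-b)^m},\qquad \tilde h=(-1)^mh^{(m)},\qquad
\ell(y)=y(a)+\int_0^a\tilde h\,y\,dt .
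\]
The function $\tilde h$ is bounded and vanishes on $[0,b)$. We have $h^{(j)}(a)=0$ for $j<m-1$ and $(-1)^{m-1}h^{(m-1)}(a)=1$. Integration by parts therefore gives
\begin{equation}\label{parts}
\ell(y)=\int_0^ah\,y^{(m)}\,dt,\qquad y\in W^{m,1}(I).
\end{equation}
For $\beta\ge\alpha$ and $w\in L^r(I)$, Fubini's theorem gives $\ell(I^\beta w)=\int_0^ah_\beta w\,dt$, where
\[
\Gamma(\beta)h_\beta(t)=(a-t)^{\beta-1}+\int_t^a(\sigma-t)^{\beta-1}\tilde h(\sigma)\,d\sigma .
\]
Each $h_\beta$ is continuous on $[0,a)$, and \eqref{parts} shows that $h_{n\alpha}=h_m=h$. Put
\[
p(t)=\sum_{k=0}^{n-1}h_{(k+1)\alpha}(t)H^*x_k^*\in X,\qquad
\gamma(t)=\tilde h(t)x^*-h(t)x_n^*\in X^* .
\]
Let $q=\Xi(Bu+Hf)$ be any mild solution with $x_0=0$. Applying $\ell$ to \eqref{identity}, we obtain
\begin{equation}\label{final}
\langle x^*,q(a)\rangle=\int_0^a\bigl(\langle f(t),p(t)\rangle-\langle\gamma(t),q(t)\rangle\bigr)\,dt .
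\end{equation}

\medskip\noindent\textbf{(STEP-V)} We choose $F$ so that the integrand in \eqref{final} vanishes. Let
\[
\delta(t)=\Bigl(\sum_{k=1}^nh_{k\alpha}(t)^2\Bigr)^{1/2}.
\]
We claim that $\inf_{[b,a)}\delta>0$. On $(b,a)$ we have $h_{n\alpha}=h>0$. As $t\uparrow a$ we have $h_\alpha(t)\to\infty$. At $t=b$, integrating by parts $m$ times gives
\[
\Gamma(\alpha)h_\alpha(b)=(\alpha-1)\cdots(\alpha-m)\int_b^a(\sigma-b)^{\alpha-1-m}h(\sigma)\,d\sigma\ne0 ,
\]
because the boundary terms at the lower end are $O((\sigma-b)^\alpha)$. The claim follows by continuity.

The vectors $x_0^*,\dots,x_{n-1}^*$ are linearly independent. Otherwise an initial segment of them would span an invariant subspace excluded by Lemma \ref{criterion}. Since $H^*$ is injective, there are $e_0^*,\dots,e_{n-1}^*\in X^*$ biorthogonal to $H^*x_0^*,\dots,H^*x_{n-1}^*$. For $b\le t<a$ set
\[
e^*(t)=\delta(t)^{-2}\sum_{k=0}^{n-1}h_{(k+1)\alpha}(t)e_k^* .
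\]
Then $\langle e^*(t),p(t)\rangle=1$, $\norm{e^*(t)}\le C/\delta(t)$ and $\norm{p(t)}\le C\delta(t)$. Define
\[
F(t,x)=\langle\gamma(t),x\rangle\langle e^*(t),x\rangle-\tfrac12\langle\gamma(t),p(t)\rangle\langle e^*(t),x\rangle^2,\qquad b\le t<a,
\]
and $F(t,x)=0$ for other $t$. Since $\gamma$ and $1/\delta$ are bounded on $[b,a)$, we have $\norm{\partial F(t,x)}\le C\norm x$. In particular (F1), (F2) and (F3$_b$) hold.

The set $\partial F(t,x)$ consists of the derivative $F_x(t,x)$, and for $b\le t<a$,
\[
\langle F_x(t,x),p\rangle=\langle\gamma,p\rangle\langle e^*,x\rangle+\langle\gamma,x\rangle-\langle\gamma,p\rangle\langle e^*,x\rangle=\langle\gamma,x\rangle .
\]
For $t<b$ both $F_x$ and $\gamma$ vanish. Hence \eqref{final} gives $\langle x^*,q(a)\rangle=0$ for every control and every mild solution starting at $0$. Approximate controllability fails.
\end{proof}

\begin{corollary}\label{cor}
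The implication ``(T), (U), (F1), (F2) and (F3$_b$) imply approximate controllability of \eqref{HV}'' holds for all data if and only if $\alpha$ is irrational.
\end{corollary}

\begin{proof}
For irrational $\alpha$, use (a)$\Rightarrow$(b). For $\alpha=m/n$, take a controllable pair on $X=\R^{n+1}$ with $U=\R$, and let $H$ be the identity. Then (U) holds by Lemma \ref{criterion}, while (U$_n$) fails. The last assertion of Theorem \ref{main} applies.
\end{proof}

\begin{remark}
If $B$ has dense range, then (U$_n$) holds for every $n$. This covers the example in \cite{KDP} where $B$ is a Green operator. If instead $\dim U<\infty=\dim X$, then $N_n$ has finite codimension in $D(A^{*n})$ and is never trivial. So with finitely many actuators and under the hypotheses of \cite{KDP}, an infinite-dimensional problem \eqref{HV} is path controllable if and only if $\alpha$ is irrational.
\end{remark}

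\section{Application}

Let $0<c<\pi$. We consider subdiffusion in a rod that is controlled only on $(c,\pi)$:
\begin{equation}\label{rod}
\begin{cases}
{}^CD_t^\alpha y=y_{\theta\theta}+\mathbf 1_{(c,\pi)}(\theta)u(t,\theta)+f(t,\theta)&\text{in }I\times(0,\pi),\\
f(t,\theta)\in\partial j(t,\theta,y(t,\theta))&\text{a.e.},\\
y(t,0)=y(t,\pi)=0,\qquad y(0,\theta)=x_0(\theta).
\end{cases}
\end{equation}
The potential $j$ satisfies the following conditions.
\begin{itemize}
\item[(j1)] $j(\cdot,\cdot,y)$ is measurable, and $j(t,\theta,0)=0$.
\item[(j2)] $j(t,\theta,\cdot)$ is locally Lipschitz.
\item[(j3)] $|\partial j(t,\theta,y)|\le\eta(t)+d(t)|y|$, where $\eta,d\in L^r(I)$ and $d=0$ on $[0,b]$.
\end{itemize}
Take $X=U=L^2(0,\pi)$ and let $H$ be the identity. Let $Ax=x''$ on $H^2\cap H_0^1$, and let $B$ be multiplication by $\mathbf 1_{(c,\pi)}$.

\begin{theorem}
\begin{itemize}
\item[(i)] If $\alpha$ is irrational, then \eqref{rod} is path controllable on $[b,a]$, with controls acting only during any prescribed nonempty open interval $J\subset(0,b)$.
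\item[(ii)] Let $\alpha=m/n$, $j=0$ and $x_0=0$. A path $\zeta\in\cC$ is a uniform limit of controlled trajectories if and only if its odd extension in $\theta$ satisfies
\[
\partial_t^m\zeta=\partial_\theta^{2n}\zeta\quad\text{in }\mathcal D'\bigl((b,a)\times(-c,c)\bigr).
\]
In particular, a profile can be held approximately during $[b,a]$ if and only if its restriction to $(0,c)$ is an odd polynomial of degree at most $2n-1$.
\item[(iii)] If $\alpha$ is rational and $d\equiv0$, then \eqref{rod} is not path controllable on $[b,a]$.
\end{itemize}
\end{theorem}

\begin{proof}
The Dirichlet heat semigroup is compact. Suppose $B^*R(z)x^*=0$ for large $z$. Taking residues at $z=-k^2$ shows that $\langle x^*,\sin(k\cdot)\rangle\sin(k\theta)=0$ on $(c,\pi)$ for every $k$. Hence $x^*=0$, and (U) holds.

Put $F(t,x)=\int_0^\pi j(t,\theta,x(\theta))\,d\theta$. By \cite[Theorem 2.7.5]{Clarke}, $F(t,\cdot)$ is Lipschitz on bounded sets, and every $f\in\partial F(t,x)$ satisfies $f(\theta)\in\partial j(t,\theta,x(\theta))$ a.e. Thus $\norm{\partial F(t,x)}\le\sqrt\pi\,\eta(t)+d(t)\norm x$, and mild solutions of \eqref{HV} are mild solutions of \eqref{rod}. Theorem \ref{main} gives (i).

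The space $N_n$ consists of the functions in $D(A^n)$ that vanish on $(c,\pi)$. Odd extension identifies it with the odd functions in $H_0^{2n}(-c,c)$, among which the odd test functions are dense. Even test functions annihilate odd distributions. So \eqref{local} is the equation in (ii), and Theorem \ref{closure}(ii) applies. The odd time-independent solutions are the stated polynomials.

If $d\equiv0$, all trajectories of \eqref{rod} starting at $0$ lie within a fixed distance of $\cP$. By (ii) this is a proper closed subspace, which proves (iii).
\end{proof}

For example, starting from rest, the linear rod of order $\frac23$ can be held near the profile $\theta^5$ but not near $\theta^7$. At order $\frac34$ it can be held near $\theta^7$ but not near $\theta^9$. At an irrational order it can be held near every profile.

\section{Appendix}

Throughout this section $X$ is a separable Hilbert space and $A$ is self-adjoint.

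\subsection{Continuation through the spectrum}\label{appS}

We complete the proof of Lemma \ref{monodromy} under (S), using two classical results \cite{Koosis}. By Fatou's theorem, the Poisson integral of a finite measure converges nontangentially, almost everywhere, to the density of its absolutely continuous part. By the Luzin--Privalov theorem, a holomorphic function on a half-plane is zero if it has nontangential limit zero on a set of positive measure.

We may assume that $Z$ is compact. Write $\hat\mu(s)=\sum_js^jy_j^*$, where $\norm{y_j^*}\le\norm\mu a^j/j!$. The complex measures $\nu_j=\langle y_j^*,E(\cdot)Bv\rangle$ have total variation at most $\norm{y_j^*}\norm{Bv}$, and $|\nu_j|(Z)=0$. Moreover
\[
\Phi(z,s)=\sum_js^j\int\frac{d\nu_j(\lambda)}{z-\lambda}-\Phi_0(s),
\]
where $\Phi_0$ is entire.

Let $s(z)$ be any branch of $z^{1/\alpha}$ on $\C\setminus[0,\infty)$, and put $\varphi(z)=\Phi(z,s(z))$ for nonreal $z$. Choose $M>1$ bounding $|s(z)|$ near $Z$, and let
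\[
\nu=\sum_j(j+1)M^j|\nu_j| .
\]
This is a finite measure with $\nu(Z)=0$. Near $Z$ we have $|s(z)^j-s(\bar z)^j|\le CjM^j|\im z|$. Using also $|z-\lambda|^{-1}\le1+|z-\lambda|^{-2}$, we find
\[
|\varphi(z)-\varphi(\bar z)|\le C\int\frac{|\im z|}{|z-\lambda|^2}\,d\nu(\lambda)+C|\im z| .
\]
By Fatou's theorem the right side tends to zero nontangentially at almost every point of $Z$. Hence, if $\varphi$ vanishes on one of the half-planes $\pm\im z>0$, the Luzin--Privalov theorem shows that it vanishes on the other.

The function $\Phi(e^w,e^{w/\alpha})$ is holomorphic in every strip $k\pi<\im w<(k+1)\pi$. We have just shown that its vanishing passes across the lines $\im w=k\pi$ with $k$ odd. It passes across those with $k$ even by ordinary analytic continuation, since all large positive numbers lie in $\rho(A)$. The function vanishes for large real $w$, so it vanishes in all strips. Continuity gives \eqref{M}. \qed

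\subsection{Necessity of the spectral condition}\label{appN}

We prove (i)$\Rightarrow$(ii) in Theorem \ref{sharp}. First let $A=d^2/d\theta^2$ on $L^2(0,\infty)$ with the Dirichlet condition, and let $B_0$ be multiplication by $\mathbf 1_{(0,1)}$. If $R(\kappa^2)x^*$ vanishes on $(0,1)$ for all large $\kappa$, then so does its derivative at $0$, which equals $\int_0^\infty e^{-\kappa\theta}x^*(\theta)\,d\theta$. Hence $x^*=0$, and (U) holds.

Fix an integer $N\ge2/\alpha+1$. By the Paley--Wiener theorem there are real nonzero functions $\varphi_0,\varphi_1\in L^2(1,\infty)$ with
\[
\int_1^\infty e^{-\kappa(\theta-1)}\varphi_k(\theta)\,d\theta=\frac{\kappa^{2k/\alpha}}{(1+\kappa)^N},\qquad\re\kappa>0,\quad k=0,1 .
\]
Extend them by zero to $(0,1)$. On $(1,\infty)$, the function $R(s^\alpha)B_0v$ is a multiple of $e^{-\kappa(\theta-1)}$ with $\kappa=s^{\alpha/2}$. Consequently
\[
s\langle\varphi_0,R(s^\alpha)B_0v\rangle=\langle\varphi_1,R(s^\alpha)B_0v\rangle .
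\]
Inverting the Laplace transform and passing to uniform limits gives $\frac d{dt}\langle\varphi_0,\zeta\rangle=\langle\varphi_1,\zeta\rangle$ for every $\zeta\in\cP$. Thus $\cP\ne\cC$, whatever the order.

Now let $A$ be any self-adjoint generator for which (S) fails. Choose a vector whose scalar spectral measure has the same null sets as $E$. The absolutely continuous part of this measure has positive density a.e.\ on $(-\infty,0)$. Otherwise, removing a Lebesgue null set that carries the singular part from the zero set of the density would give a set $Z$ as in (S).

It follows that $A$ has a reducing subspace on which it is unitarily equivalent to multiplication by $\lambda$ in $L^2(-\infty,0)$. By the sine transform, this is the half-line operator above. Take $U=X$, and let $B$ act as $B_0$ on this subspace and as the identity on its orthogonal complement. Then (U) holds and $\cP\ne\cC$. \qed

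\begin{remark}
The operator $d^2/d\theta^2-\epsilon$ on the half-line satisfies (S) for every $\epsilon>0$, and it satisfies (U) with $B_0$. At irrational order, an arbitrarily small absorption therefore restores path controllability.
\end{remark}

\subsection{The attainable paths at rational order}\label{appC}

We complete the proof of Theorem \ref{closure}(ii). Let $\zeta$ satisfy \eqref{local}, and let $\mu$ annihilate $\cP$. We must show that $\mu(\zeta)=0$. We regard $\mu$ as an $X$-valued measure of finite variation on $[b,a]$, and put $P=(-\partial_t)^m-A^n$.

Let $(e_j)$ be a real orthonormal basis with $Ae_j=\lambda_je_j$, and let $\mu_j=\langle\mu,e_j\rangle$. We proved that $\Psi$ is entire, so $\hat\mu_j(s)/(s^m-\lambda_j^n)$ is entire. By \cite[Theorem 7.3.2]{Ho}, this implies that
\[
\bigl((-\partial_t)^m-\lambda_j^n\bigr)\psi_j=\mu_j
\]
has a distributional solution supported in $[b,a]$. Then $\psi_j=G_j*\mu_j$ for every fundamental solution $G_j$ of this scalar operator.

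For $|\lambda_j|\ge1$ we choose
\[
G_j=\frac{(-1)^m}{m}\sum_{(-\kappa)^m=\lambda_j^n}\kappa^{1-m}g_\kappa,\qquad
g_\kappa(t)=
\begin{cases}
e^{\kappa t}\mathbf 1_{\{t>0\}},&\re\kappa\le0,\\
-e^{\kappa t}\mathbf 1_{\{t<0\}},&\re\kappa>0 .
\end{cases}
\]
Here $g_\kappa'-\kappa g_\kappa$ is the Dirac mass at $0$, and $\sum_\kappa\kappa^{k+1-m}=0$ for $0\le k\le m-2$. It follows that $G_j$ is a fundamental solution and that $\|G_j^{(k)}\|_\infty\le1$ for $k<m$. For the finitely many other $j$ we take the fundamental solution supported in $[0,\infty)$.

The diagonal operator $G(t)$ with entries $G_j(t)$ is locally bounded, together with its derivatives of order less than $m$. Hence $\psi=G*\mu$ belongs to $W^{m-1,\infty}(\R,X)$, is supported in $[b,a]$, and satisfies $P\psi=\mu$.

For a scalar function $\chi\in C^m[b,a]$ write $\psi(\chi)=\int\chi\psi\,dt$. Then
\[
A^n\psi(\chi)=\psi(\chi^{(m)})-\int\chi\,d\mu ,
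\]
so $\chi\mapsto\psi(\chi)$ is continuous from $C^m[b,a]$ to $D(A^n)$. We have $\psi(e^{s\cdot})=\Psi(s)\in N_n$, and exponentials span a dense subspace of $C^m[b,a]$. Hence $\psi(\chi)\in N_n$ for every $\chi$.

Take smooth functions with $\chi_1+\chi_2=1$, where $\chi_1=0$ near $a$ and $\chi_2=0$ near $b$. Each $P(\chi_i\psi)$ is a finite measure, being $\chi_i\mu$ plus a bounded function. Let $\varrho^1_\epsilon$ and $\varrho^2_\epsilon$ be mollifiers supported in $(\epsilon,2\epsilon)$ and $(-2\epsilon,-\epsilon)$, respectively. For small $\epsilon$,
\[
\psi_\epsilon=\varrho^1_\epsilon*(\chi_1\psi)+\varrho^2_\epsilon*(\chi_2\psi)\in C_c^\infty\bigl((b,a),N_n\bigr).
\]
Expand $\psi_\epsilon$ in a basis of $N_n$ that is orthonormal for the graph norm of $A^n$. Then \eqref{local} gives $\int\langle P\psi_\epsilon,\zeta\rangle\,dt=0$.

On the other hand, $P\psi_\epsilon=\sum_i\varrho^i_\epsilon*P(\chi_i\psi)$. Since $\zeta$ is uniformly continuous, the same integral converges to $\mu(\zeta)$ as $\epsilon\to0$. Thus $\mu(\zeta)=0$, and $\zeta\in\cP$ by the Hahn--Banach theorem. \qed

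\end{document}
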